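# Superquantile tracking from replicated data: exact minimax rates and the limits of elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random loss is observed independently $k$ times at each of $\nu$ design points. Its superquantile (conditional value-at-risk) follows a regression model of dimension $m\le\nu$, and its second moments are at most one. Nothing else is assumed about the distributions or about how they vary between points. We show that, for the least favorable model of that dimension, the minimax root-mean-square error at the design points has order
$$k^{-1/2}\min\{k,\log(e\nu/m)\}^{-3/2},$$
with constants depending only on the probability level. This order is also exact for every linear model with an intercept and $m\le\sqrt\nu$. As points are added, the error levels off at $k^{-2}$, whereas least squares applied to pointwise estimates cannot guarantee better than $k^{-1}$, however they are bias-corrected. We also show that $k^{-2}$ is the exact order of accuracy to which a loss function of $k$ observations can elicit the superquantile, in an order-sensitive sense. Finally, we find the worst-case rate for linear models when the losses lie in $[0,1]$ and have densities bounded above and below. The results concern statistical accuracy, not computational cost.

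*Keywords:* Superquantiles; Conditional value-at-risk; Generalized regression; Elicitability; Minimax estimation; Replication

## 1. Introduction

An engineer or risk manager choosing a design $x$ often judges the resulting loss $Y(x)$ by its superquantile, also known as conditional value-at-risk or expected shortfall. Frequently, the only information at hand is a table of outcomes recorded at various designs. Rockafellar, Royset, and Miranda (2014) call the recovery of the superquantile as a function of $x$ *superquantile tracking*. They emphasize situations where the noise changes with the design and no single design has enough outcomes, so that information must be pooled through a regression model.

For expectations, pooling is well understood. With $k$ outcomes at each of $\nu$ points, a linear model of dimension $m$, and bounded variances, least squares has error $O(\sqrt{m/(\nu k)})$, even for $k=1$. This works because the expectation is *elicitable*: it minimizes an expected loss. The superquantile is not (Gneiting, 2011; Weber, 2006). Rockafellar et al. (2014) therefore minimize a measure of error that is not an expectation. They note that the resulting fit need not track, and Li, Zhang, and He (2026) give a counterexample at the population level.

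Methods that do track rely on further assumptions. Some add a linear model for the conditional quantile (Dimitriadis & Bayer, 2019; He, Tan, & Zhou, 2023). Li et al. (2026) avoid such a model. They use positive densities, together with either a fixed number of design points or accurate nonparametric initial estimates. The basic question remains: how accurately can a superquantile be tracked, by any method, when the model for the superquantile is all that is known?

A natural approach is to estimate the superquantile at each point and then fit a model to the estimates; see, for example, Khayyer, Vinel, and Kennedy (2024). The empirical superquantile can have bias of order $k^{-1/2}$, and this bias does not average out, as in the problem of Neyman and Scott (1948). The established remedy for nonsmooth functionals is best polynomial approximation (Cai & Low, 2011; Lepski, Nemirovski, & Spokoiny, 1999). It suggests the rate $(k\min\{k,\log\nu\})^{-1/2}$, which also appears in learning a population of binomial parameters (Vinayak, Kong, Valiant, & Kakade, 2019).

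The main contribution of this paper is to determine the true rate, which is faster. Let
$$\ell(k,z):=\min\{k,\log(ez)\},\qquad \rho(k,z):=k^{-1/2}\,\ell(k,z)^{-3/2}.$$
For independent observations with second moments at most one, every model of dimension $m\le\nu$ can be tracked at the design points with error $O(\rho(k,\nu/m))$. No method does better in the worst case (Theorems 1 and 2). The upper bound tolerates a known amount of misspecification. It also covers finite mixtures of superquantiles and other optimal values of convex stochastic programs in finitely many variables.

The same arguments make non-elicitability quantitative. Loss functions of several observations were introduced by Casalaina-Martin, Frongillo, Morgan, and Waggoner (2017). Frongillo, Mehta, Morgan, and Waggoner (2019) used them in regression for statistics, such as the variance, that they elicit exactly. For the superquantile, we show that the best accuracy with $k$ observations has order $k^{-2}$, in the sense of Definition 2 (Theorem 3).

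The gain over polynomial approximation arises because regression needs only a score whose expectation has the correct *sign*. Several ingredients have precedents:

- Polynomials that represent the sign of an intersection of halfspaces appear in Klivans and Servedio (2008).
- Polynomials concentrated near a minimum are used in polynomial optimization (Lasserre, 2011; Slot & Laurent, 2021).
- The estimator follows the min–max principle of Audibert and Catoni (2011) and Baraud, Birgé, and Sart (2017).
- The lower bound combines moment matching with a quadratic curve that alternates between two level sets, a device going back to Minsky and Papert (1969).

Section 2 constructs the score. Section 3 derives the minimax rate and the elicitation theorem. Section 4 treats losses with a positive density, and Section 5 gives two examples.

## 2. Superquantiles and scores

We begin with the properties of a superquantile that the construction uses.

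### 2.1. Definitions

Fix $\alpha\in(0,1)$, and let $\beta:=1-\alpha$ and $\gamma:=\min\{\alpha,\beta\}$. The superquantile of a random variable $Y$ with quantiles $q_u(Y)$ is
$$\bar q_\alpha(Y):=\frac1\beta\int_\alpha^1q_u(Y)\,du=\min_{t\in\mathbb R}\Big\{t+\frac1\beta E(Y-t)_+\Big\},\tag{1}$$
and $t=q_\alpha(Y)$ attains the minimum (Rockafellar & Uryasev, 2002).

Let $\mathcal P_2$ be the class of distributions with $EY^2\le1$. Let $\mathcal P(\kappa)\subset\mathcal P_2$ be the class of distributions on $[0,1]$ with density between $\kappa$ and $1/\kappa$.

We write $\sigma(\cdot)$ for standard deviation, $\|\cdot\|_2$ for the $\mathcal L^2$ norm, and $[z]_B$ for the projection of $z$ onto $[-B,B]$. Note that $|z-[z]_B|\le z^2/B$. Positive constants $c,C$ may change from line to line. They depend only on $\alpha$, and on $d$ and $\kappa$ where these occur.

**Definition 1.** A functional $\mathcal R$ on a class $\mathcal P$ is a *convex minimum of order $d$ and scale $M$* if there are a compact convex set $K\subset\mathbb R^d$ with nonempty interior, a Borel function $v(t,y)$ continuous in $t$, and estimators $\tilde{\mathcal R}_b$ based on $b$ independent observations such that, throughout $\mathcal P$:

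- (i) $L(t):=Ev(t,Y)$ is continuous and convex on $K$, and $\mathcal R(Y)=\min_KL$;
- (ii) $\|v(t,Y)\|_2\le M$ for all $t\in K$;
- (iii) $\|\tilde{\mathcal R}_b-\mathcal R(Y)\|_2\le M/\sqrt b$ for all $b\ge1$.

**Proposition 1.** *On $\mathcal P_2$, the superquantile is a convex minimum of order 1 and scale $3\gamma^{-3/2}$.*

**Proof.** By Markov's inequality, $q_\alpha(Y)\in K:=[-\gamma^{-1/2},\gamma^{-1/2}]$. Thus (i) and (ii) hold with $v(t,y)=t+(y-t)_+/\beta$. Let $\hat L$ and $\hat F$ be the empirical versions of $L$ and of the distribution function $F$. Then
$$\big|\min_K\hat L-\min_KL\big|\le|\hat L(0)-L(0)|+\frac1\beta\int_K|\hat F-F|\,dt.$$
The right side has $\mathcal L^2$ norm at most $(1+\gamma^{-1/2})/(\beta\sqrt b)$, which gives (iii). □

Taking a product of intervals shows that a convex combination of $d$ superquantiles is a convex minimum of order $d$.

### 2.2. A polynomial that detects the sign of a minimum

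The next result obtains resolution $r^{-2}$ from a polynomial of degree $O(r)$.

**Lemma 1.** *There is a constant $C_0$ and, for every integer $r\ge1$, a polynomial $P(z)=\sum_{j=1}^Jc_jz^j$, with $J\le(2d+4)r$ and $\sum_j|c_j|\le e^{Cr}$, having the following property. Let $g$ be continuous and convex on a compact convex set $K\subset\mathbb R^d$ with nonempty interior, and let $V=\int_Ke^{-g}$. Then*

- (a) $\int_KP(e^{-g})\le-3V$ *if* $\min g\ge0$;
- (b) $\int_KP(e^{-g})\ge3V$ *if* $-2\le\min g\le-C_0/r^2$.

**Proof.** Let $Q$ be the normalized Chebyshev polynomial of the second kind, defined by $Q(\cos\vartheta)=\sin(r\vartheta)/(r\sin\vartheta)$. It has degree $r-1$. By the three-term recurrence, the absolute values of its coefficients sum to at most $3^r$. Moreover, $Q\ge1$ on $[1,\infty)$, and
$$Q(z)^2\le\min\{1,\,r^{-2}(1-z)^{-1}\}\quad\text{on }[0,1).$$

Put $P_0(z):=z(z-1)Q(z)^{2d+4}$. For $y>0$,
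$$P_0(e^{y})\ge y,\qquad 0\le-P_0(e^{-y})\le Cr^{-2}\min\{1,(r^2y)^{-d-1}\}.\tag{2}$$
The last bound uses $(1-z)Q(z)^2\le r^{-2}$, the inequality $1-e^{-y}\ge y/(1+y)$, and the boundedness of $e^{-y}(1+y)^{d+1}$.

Suppose that $\min g=-\epsilon$ with $r^{-2}\le\epsilon\le2$, and let $\mu$ be the volume of $\{g\le-\epsilon/2\}$. For $y\ge0$, contraction toward a minimizer by the factor $\epsilon/(2y+2\epsilon)$ maps $\{g\le y\}$ into that set, by convexity. Hence
$$\operatorname{vol}\{g\le y\}\le(2+2r^2y)^d\mu.\tag{3}$$
Split $\{g>0\}$ into $\{0<r^2g\le1\}$ and the sets $\{2^{j-1}<r^2g\le2^j\}$, $j\ge1$. By (2) and (3),
$$\int_{\{g>0\}}|P_0(e^{-g})|\le\frac{C\mu}{r^2}\sum_{j\ge0}2^{-(j-1)(d+1)}(2+2^{j+1})^d\le\frac{C_1\mu}{r^2}.$$
Also by (3),
$$V\le e^2\operatorname{vol}\{g\le0\}+\int_0^\infty e^{-y}\operatorname{vol}\{g\le y\}\,dy\le C_2r^{2d}\mu.$$

Set $C_0:=2C_1+2$. If $\epsilon\ge C_0/r^2$, then
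$$\int_KP_0(e^{-g})\ge\frac{\epsilon\mu}2-\frac{C_1\mu}{r^2}\ge\frac\mu{r^2}\ge\frac V{C_2r^{2d+2}}.$$
If $\min g\ge0$, the same integral is nonpositive. Thus $P(z):=6C_2r^{2d+2}P_0(z)-3z$ has the required properties. □

### 2.3. A score with the correct sign

We now apply the lemma to an increasing convex transform of $L-\theta$, chosen so that $e^{-g}$ has an unbiased estimator.

**Proposition 2.** *Let $\mathcal R$ be a convex minimum of order $d$ and scale 1 on $\mathcal P$. For all integers $1\le r\le k$, there is a bounded Borel function $\psi(\theta)=\psi(\theta;Y_1,\dots,Y_k)$, $\theta\in\mathbb R$, with the following properties. For independent observations from any distribution in $\mathcal P$, and with $\delta:=Ck^{-1/2}r^{-3/2}$,*

- (a) $E\psi(\theta)\le-1/2$ *if* $\theta\le\mathcal R(Y)$;
- (b) $E\psi(\theta)\ge1/2$ *if* $\theta\ge\mathcal R(Y)+\delta$;
- (c) $\sigma(\psi(\theta))\le e^{Cr}\big(1+\sqrt{k/r}\,|\theta-\mathcal R(Y)|\big)^{-3}$ *for all* $\theta$.

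**Proof.** With $P$ from Lemma 1, set
$$\Lambda:=\max\Big\{1,\,e^{3J}\sum_j|c_j|\Big\},\qquad B:=16\Lambda^2.$$
Let $H$ be the least odd integer with $2^H\ge8B$. Then $B\le e^{Cr}$, $H\ge7$, and $J+2H\le Ar$ for an integer $A$ depending only on $d$.

Write $\mathcal R=\mathcal R(Y)\in[-1,1]$. If $k<A$, the nonrandom function equal to $-1$ for $\theta\le1$ and to $1$ for $\theta>1$ suffices, because we may take $\delta>2$. If $A\le k<Ar$, replace $r$ by $\lfloor k/A\rfloor\in[r/(2A),r]$, which affects only constants. We may therefore assume $k\ge Ar$.

Form $J+2H$ disjoint blocks of $b:=\lfloor k/(Ar)\rfloor$ observations, and put
$$\lambda:=\frac1{12\sqrt b},\qquad w:=\frac1{\lambda b}=\frac{12}{\sqrt b}\le C\sqrt{r/k}.$$
For $|\theta|>1$, the choice $\psi(\theta)=\operatorname{sign}\theta$ satisfies (a)–(c). From now on, let $|\theta|\le1$ and $s:=\theta-\mathcal R$.

*Block products.* For block $j$, define
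$$U_j(t):=\prod_{i\in\text{block }j}\big(1-\lambda(v(t,Y_i)-\theta)\big).$$
Then $EU_j(t)=e^{-g(t)}$, where
$$g(t):=-b\log\big(1-\lambda(L(t)-\theta)\big).$$
The argument of the logarithm is at least $5/6$. The function $g$ is continuous and convex, with $\min g=-b\log(1+\lambda s)$. Since $\sigma(v(t,Y))\le1$,
$$EU_j(t)^2\le e^{-2g(t)}\big(1+\tfrac{36}{25}\lambda^2\big)^b\le e^{0.01}e^{-2g(t)}.\tag{4}$$

From the first $J$ blocks, form
$$G:=\sum_{j=1}^Jc_j\int_KU_1(t)\cdots U_j(t)\,dt,\qquad\text{so that}\qquad EG=\int_KP(e^{-g}).$$
Let $V=\int_Ke^{-g}$. If $s\le2w$, then $e^{-g}\le e^2$, so (4) and Minkowski's inequality give $\|G\|_2\le\Lambda V$.

It suffices to prove (b) with $\delta=2C_0w/r^2$. Let $\chi=-1$ if $s\le0$, and $\chi=1$ if $s\ge\delta$. For $s\ge0$ we have $s/(2w)\le-\min g\le s/w$. Lemma 1 therefore yields
$$\chi\,EG\ge3V\qquad\text{if }s\le0\text{ or }\delta\le s\le2w.\tag{5}$$

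*Normalization.* If each of $H$ independent variables misses an interval with probability at most $p$, their median misses it with probability at most $(4p)^{H/2}$.

Let $\hat V$ be the median of $\int_KU_j$ over the next $H$ blocks. By (4), each of these integrals has mean $V$ and standard deviation at most $V/8$. Let $\hat{\mathcal R}$ be the median of $\tilde{\mathcal R}_b$ over the last $H$ blocks. Chebyshev's inequality gives, for $z>0$,
$$\operatorname{Prob}(|\hat V-V|>V/2)\le2^{-H},\qquad\operatorname{Prob}(|\hat{\mathcal R}-\mathcal R|\ge z)\le\Big(\frac w{6z}\Big)^H.\tag{6}$$
Put $\tilde\psi:=[G/\hat V]_B$ if $\hat V>0$, and $\tilde\psi:=0$ otherwise. Define
$$\psi(\theta):=\begin{cases}\tilde\psi&\text{if }|\theta-\hat{\mathcal R}|\le w,\\ \operatorname{sign}(\theta-\hat{\mathcal R})&\text{otherwise.}\end{cases}$$

*Verification.* The variables $G$, $\hat V$, and $\hat{\mathcal R}$ are independent. In the cases covered by (5), condition on a value $\hat V\in[V/2,3V/2]$. Then $\chi G/\hat V$ has mean at least 2, and clipping changes that mean by at most $4\Lambda^2/B=1/4$. Hence
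$$\chi E\tilde\psi\ge\tfrac74(1-2^{-H})-B2^{-H}\ge1.$$

Now let $s\le0$ or $s\ge\delta$, and condition on a value of $\hat{\mathcal R}$ within $w$ of $\mathcal R$. If $|\theta-\hat{\mathcal R}|>w$, then $\psi(\theta)=\chi$. Otherwise $|s|\le2w$, and the preceding bound applies. By (6),
$$\chi E\psi(\theta)\ge1-(B+1)6^{-H}\ge1/2.$$
This proves (a) and (b).

Finally, $|\psi|\le B$ always. If $|s|\ge2w$, then $\psi(\theta)=\operatorname{sign}s$ unless $|\hat{\mathcal R}-\mathcal R|\ge|s|/2$. In that range, (6) gives $\sigma(\psi(\theta))\le2B(w/|s|)^3$. These two bounds imply (c). □

## 3. Superquantile tracking

We first turn the score into a regression method and then show that its rate cannot be improved.

### 3.1. Regression problem

Fix design points $x_1,\dots,x_\nu$. At each $x_i$ we observe $k$ copies of $Y(x_i)$, and all observations are independent. Write $f_i=f(x_i)$ and $\|f\|_\nu^2=\nu^{-1}\sum_if_i^2$.

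A class $\mathcal F$ of regression functions has *dimension at most $m$* if, for every $z\in\mathbb R^\nu$, the sets $\{i:f_i>z_i\}$, $f\in\mathcal F$, form a family of Vapnik–Chervonenkis dimension at most $m$. This is the pseudo-dimension. The condition holds for every subset of an $m$-dimensional linear space (Anthony & Bartlett, 1999, Chapter 11). We always take $1\le m\le\nu$.

By Sauer's lemma, such a family $\mathcal S$ has at most $(e\nu/m)^m$ members. For independent centered variables $\xi_i$, symmetrization and the maximal inequality for Rademacher sums therefore give
$$E\max_{S\in\mathcal S}\Big|\frac1\nu\sum_{i\in S}\xi_i\Big|\le C\sqrt{\frac{m\log(e\nu/m)}\nu}\,\max_i\sigma(\xi_i)\le C\Big(\frac m\nu\Big)^{1/4}\max_i\sigma(\xi_i).\tag{7}$$

**Theorem 1** (Upper bound). *Let $\mathcal R$ be a convex minimum of order $d$ and scale $M$ on $\mathcal P$, let $\mathcal F$ have dimension at most $m$, and let $\eta\ge0$ be given. There is an estimator $\hat f\in\mathcal F$ with the following property. Suppose that every $Y(x_i)$ has its distribution in $\mathcal P$, and that the values $f_i^*:=\mathcal R(Y(x_i))$ satisfy $\max_i|f_i-f_i^*|\le\eta$ for some $f\in\mathcal F$. Then*
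$$\big(E\|\hat f-f^*\|_\nu^2\big)^{1/2}\le CM\rho(k,\nu/m)+3\eta.$$

**Proof.** By scaling, take $M=1$. Let $\psi_i$ be the score of Proposition 2 computed at $x_i$, with $r$ to be chosen, and put $\tau:=\eta+2\delta$. For $\theta\ge\theta'$, define
$$e_i(\theta,\theta'):=\int\big(\min\{z-\theta',\,\theta-z\}-\tau\big)_+\,\psi_i(z)\,dz,\qquad e_i(\theta',\theta):=-e_i(\theta,\theta').$$
Let $\mathcal F_0\subset\mathcal F$ be countable and dense with respect to the values at the design points. Set
$$\mathcal E(f,g):=\frac1\nu\sum_ie_i(f_i,g_i),\qquad\mathcal E(f):=\sup_{g\in\mathcal F_0}\mathcal E(f,g)\ge0.$$
The estimator $\hat f$ is the first element of $\mathcal F_0$ with $\mathcal E(\hat f)\le\inf_{\mathcal F_0}\mathcal E+\delta^2$.

Fix $f^\circ\in\mathcal F_0$ with $\max_i|f_i^\circ-f_i^*|\le\eta+\delta$. The weight in $e_i(f_i,f_i^\circ)$ has integral $(|f_i-f_i^\circ|-2\tau)_+^2/4$. It is supported above $f_i^*+\delta$ when $f_i>f_i^\circ$, and below $f_i^*$ when $f_i<f_i^\circ$. By Proposition 2(a) and (b), for every fixed $f$,
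$$E\,\mathcal E(f,f^\circ)\ge\tfrac18\big\|(|f-f^\circ|-2\tau)_+\big\|_\nu^2.\tag{8}$$

Let $Z:=\sup_{f\in\mathcal F_0}|\mathcal E(f,f^\circ)-E\,\mathcal E(f,f^\circ)|$. Antisymmetry and (8) imply $\mathcal E(f^\circ)\le Z$. Consequently,
$$\tfrac18\big\|(|\hat f-f^\circ|-2\tau)_+\big\|_\nu^2\le\mathcal E(\hat f,f^\circ)+Z\le\mathcal E(\hat f)+Z\le2Z+\delta^2.\tag{9}$$

To bound $Z$, write
$$\begin{aligned}e_i(f_i,f_i^\circ)=\int_0^\infty\!\!\int_0^s\Big[&\psi_i(f_i^\circ+\tau+s)\,\mathbf 1\{f_i>f_i^\circ+2\tau+s+u\}\\&-\psi_i(f_i^\circ-\tau-s)\,\mathbf 1\{f_i\le f_i^\circ-2\tau-s-u\}\Big]\,du\,ds.\end{aligned}$$
Here $f$ enters only through the indicators, and both scores are evaluated at distance at least $s$ from $f_i^*$. For each $(s,u)$, apply (7), which holds equally for the complements of the sets in $\mathcal S$. Proposition 2(c) gives
$$EZ\le Ce^{Cr}\Big(\frac m\nu\Big)^{1/4}\int_0^\infty s\big(1+s\sqrt{k/r}\big)^{-3}ds\le Ce^{Cr}\Big(\frac m\nu\Big)^{1/4}\frac rk.$$

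Choose $r:=\max\{1,\lfloor c\,\ell(k,\nu/m)\rfloor\}$, with $c\le1$ so small that $r^4e^{Cr}(m/\nu)^{1/4}$ is bounded by a constant. Then $EZ\le C\delta^2$ and $\delta\le C\rho(k,\nu/m)$. By (9) and the triangle inequality, the root-mean-square error is at most $C\delta+2\tau+\eta+\delta$, which proves the claim. □

### 3.2. Lower bound

For a prior $\Pi$ on distributions, its *$k$-sample law* is $\int P^{\otimes k}\,\Pi(dP)$. We start with a standard consequence of moment matching.

**Lemma 2.** *Let $1\le r\le k$. Suppose that $P_u$ has density $1+\phi_u$ with respect to $P_0$, where $\phi_u(y)$ is a polynomial in $u$ of degree at most $p$ and $\int\phi_u^2\,dP_0\le e^{-5}r/k$. If two compactly supported priors on $u$ have equal moments up to order $pr$, then their $k$-sample laws are within $e^{-2r}$ in total variation. They coincide if $r=k$.*

**Proof.** The density of $P_u^{\otimes k}$ is
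$$\sum_{S\subset\{1,\dots,k\}}\ \prod_{i\in S}\phi_u(y_i).$$
Terms with $|S|\le r$ have the same average under both priors. Terms belonging to different sets $S$ are orthogonal under $P_0^{\otimes k}$. Total variation is at most half the $\mathcal L^2$ distance of the densities, so its square is at most
$$\sum_{j=r+1}^k\binom kj\Big(\frac{r}{e^5k}\Big)^j\le\sum_{j>r}e^{-4j}\le e^{-4r}.$$
The first sum is empty when $r=k$. □

In a regression model, each prior must be supported *exactly* on a level set of the superquantile. The next construction achieves this.

**Lemma 3.** *Let $1\le r\le k$, $0<\omega\le1$, and $0<a\le(\gamma/100)\sqrt{r/k}$. There are two finitely supported priors $\Pi_0,\Pi_1$ on distributions on $[0,1]$ that satisfy the conclusion of Lemma 2, such that $\bar q_\alpha=3/4$ on the support of $\Pi_0$ and $\bar q_\alpha=3/4+\Delta$ on the support of $\Pi_1$, where*
$$\Delta=\frac{a\omega}{2\beta\pi^2(2r+1)^2}.$$
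*If also $a=\gamma\omega/100$, all these distributions belong to $\mathcal P(\gamma/25)$.*

**Proof.** Let $N=2r+1$. For $u\in[0,1]$, define $P_u$ on $[-2,2]$ as follows. On $[-\omega,0]$ it has density
$$\frac a\omega\Big(2+\cos\frac{\pi Ny}\omega\Big),$$
which carries mass $2a$. It is uniform on each of $[-2,-\omega]$, $[0,1]$, and $[1,2]$, with respective masses
$$\alpha-2a(1-u),\qquad\tfrac\beta2-3au-a\omega u^2,\qquad\tfrac\beta2+au+a\omega u^2.$$
These masses are at least $\gamma/4$, and at least $\gamma/2$ when $u=0$. They differ from their values at $u=0$ by at most $2a$, $4a$, and $2a$. Thus $\phi_u=dP_u/dP_0-1$ is quadratic in $u$, and
$$\int\phi_u^2\,dP_0\le48a^2/\gamma\le e^{-5}r/k.$$

Take $u=j/N$ with $j\in\{0,\dots,N\}$. The interval $[-\omega u,0]$ has mass $2au$, so the mass above $-\omega u$ is exactly $\beta$. The two upper intervals contribute $\beta+a\omega u^2$ to the first moment. Hence
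$$\beta\,\bar q_\alpha(P_u)=\beta+a\omega u^2-a\omega\int_0^uz(2+\cos\pi Nz)\,dz=\beta+a\omega\,\frac{1-(-1)^j}{\pi^2N^2}.$$
The superquantile therefore depends only on the parity of $j$.

Let $\Pi_0$ and $\Pi_1$ assign weight $2^{1-N}\binom Nj$ to the even and odd $j$, respectively. An $N$th finite difference annihilates polynomials of degree at most $2r$, so Lemma 2 applies with $p=2$. The map $y\mapsto(y+2)/4$ gives the stated superquantiles. If $a=\gamma\omega/100$, the transformed densities lie between $\gamma/25$ and 4. □

Define the minimax tracking error
$$R(\mathcal F,\mathcal P):=\inf_{\hat f}\,\sup\,\big(E\|\hat f-f^*\|_\nu^2\big)^{1/2},\qquad f_i^*=\bar q_\alpha(Y(x_i)).$$
The infimum is over all estimators with values in $\mathbb R^\nu$, including randomized ones. The supremum is over all choices of $\nu$ distributions in $\mathcal P$ for which $f^*$ agrees with a member of $\mathcal F$.

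Partition the design points into $m$ groups whose sizes differ by at most one. Let $\mathcal G_m$ be the $m$-dimensional space of functions that are constant on each group. In particular, $\mathcal G_1$ consists of the constants.

**Theorem 2** (Minimax rate of tracking).

- (a) *If $\mathcal F$ has dimension at most $m$, then $R(\mathcal F,\mathcal P_2)\le C\rho(k,\nu/m)$.*
- (b) *If $\mathcal F\supset\mathcal G_m$, then $R(\mathcal F,\mathcal P_2)\ge c\rho(k,\nu/m)$, even if the losses are known to lie in $[0,1]$.*

*In particular, for any design points and any class of dimension at most $\sqrt\nu$ that contains the constants,*
$$c\rho(k,\nu)\le R(\mathcal F,\mathcal P_2)\le C\rho(k,\nu).$$

**Proof.** Part (a) follows from Proposition 1 and Theorem 1 with $\eta=0$.

For (b), use Lemma 3 with
$$r=\min\{k,\lceil\log(e\nu/m)\rceil\},\qquad\omega=1,\qquad a=(\gamma/100)\sqrt{r/k}.$$
Then $\Delta\ge c\rho(k,\nu/m)$. For each group, choose $\Pi_0$ or $\Pi_1$ by an independent fair coin, and draw the distributions at its points independently from that prior. Every outcome has $f^*\in\mathcal G_m$.

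A group has at most $2\nu/m$ points. The two possible laws of its data are therefore within $(2\nu/m)(e\nu/m)^{-2}<1/2$ in total variation. The data of the other groups are independent of this group's coin and data. The squared distances of any number from $3/4$ and from $3/4+\Delta$ sum to at least $\Delta^2/2$. It follows that the Bayes mean squared error at each design point is at least $\Delta^2/8$, which proves (b).

For the last assertion, use (b) with $m=1$, and note that $\log(e\nu/m)\ge\frac12\log(e\nu)$ when $m\le\sqrt\nu$. □

For $k=1$, the lower bound is a positive constant, whatever the number of points. Without replication or further assumptions, the failure to track uniformly is thus shared by every method.

### 3.3. Elicitation

We next ask how closely the superquantile can be located by minimizing an expected loss.

**Definition 2.** A function $S(\theta;y_1,\dots,y_k)$ *elicits the superquantile to within $\epsilon$ on $\mathcal P$* if, for independent observations from any distribution in $\mathcal P$, its expectation is finite, strictly decreasing in $\theta$ on $(-\infty,\bar q_\alpha-\epsilon]$, and strictly increasing on $[\bar q_\alpha+\epsilon,\infty)$.

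We require this order sensitivity because it survives summation over distributions with a common superquantile. Mere closeness of the minimizers does not.

**Theorem 3** (Accuracy of elicitation). *Some function of $k$ observations elicits the superquantile to within $C/k^2$ on $\mathcal P_2$, and all minimizers of its expectation lie in $[\bar q_\alpha,\bar q_\alpha+C/k^2]$. No function of $k$ observations elicits it to within $c/k^2$, even on $\mathcal P(\gamma/25)$.*

**Proof.** For the first assertion, take $S=\int_0^\theta\psi(z)\,dz$, with the rescaled score of Proposition 2 and $r=k$.

For the second, use Lemma 3 with $r=k$, $\omega=1$, and $a=\gamma/100$, so that $\Delta\ge c/k^2$. The two $k$-sample laws coincide. Averaging the expected loss over either prior therefore gives the same function of $\theta$. If $2\epsilon<\Delta$, this function is both strictly increasing and strictly decreasing on $[3/4+\epsilon,\,3/4+\Delta-\epsilon]$, which is impossible. □

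## 4. Losses with a positive density

Much of the literature bounds the density away from zero. We show that this improves the rate for finite $\nu$ but leaves the limit $k^{-2}$ unchanged. In this case polynomial approximation suffices. For a distribution function $F$ on $[0,1]$, Fubini's theorem turns (1) into
$$\bar q_\alpha=1-\frac{I(F)}\beta,\qquad I(F):=\int_0^1(F(y)-\alpha)_+\,dy.\tag{10}$$

**Proposition 3.** *For integers $1\le r\le k$, there is a statistic $T$ of $k$ independent observations such that, throughout $\mathcal P(\kappa)$,*
$$|ET-\bar q_\alpha|\le\frac C{kr},\qquad\sigma^2(T)\le\frac Ck+\frac{e^{Cr}}{k^2}.$$

**Proof.** The derivative of $(\cos\vartheta)_+$ has bounded variation. Convolution with a Jackson kernel (DeVore & Lorentz, 1993, Chapter 7) therefore gives a polynomial $p(u)=\sum_{j=0}^rp_ju^j$ with $0\le p\le1$ on $[-1,1]$ and
$$\int_{-1}^1|p(u)-u_+|\,du\le C/r^2.$$
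Expansion in Chebyshev polynomials shows that $\sum_j|p_j|\le e^{Cr}$. Set $\Lambda:=\max\{1,(8/\kappa)\sum_j2^j|p_j|\}$, and choose a positive integer $H\le Cr$ with $e^{2H}\ge\Lambda^2r^4$.

We use $H+r$ blocks of size $b\ge ck/r$. As in Proposition 2, this is possible after reducing $r$ by a constant factor, except for bounded $k$, where $T=0$ suffices. Put $w=b^{-1/2}$.

Let $\hat F$ be the empirical distribution function of the first $H$ blocks together, and let $Z=\sup|\hat F-F|$. By Massart (1990),
$$\operatorname{Prob}(Z>z)\le2e^{-2Hbz^2}.\tag{11}$$
Define the subsets $D_0=\{|\hat F-\alpha|\le w\}$ and $D_+=\{\hat F-\alpha>w\}$ of $[0,1]$. Let $F_1,\dots,F_r$ be the empirical distribution functions of the other blocks, and let $\tilde F$ be their average. With $B=\Lambda^2r^2w^2$, set
$$W:=2w\int_{D_0}\sum_{j=0}^rp_j\prod_{i=1}^j\frac{F_i(y)-\alpha}{2w}\,dy,\qquad\hat I:=\int_{D_+}(\tilde F-\alpha)\,dy+[W]_B,$$
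and let $T:=1-\hat I/\beta$.

Condition on an $\hat F$ with $Z\le w$. Then $F>\alpha$ on $D_+$, $F<\alpha$ outside $D_0\cup D_+$, and $|F-\alpha|\le2w$ on $D_0$. In particular, $D_0$ has length at most $4w/\kappa$. On $D_0$, each factor in the product has $\mathcal L^2$ norm at most 2, so $\|W\|_2\le\Lambda w^2$. Clipping thus changes the conditional mean by at most $w^2/r^2$. The substitution $u=(F(y)-\alpha)/(2w)$ bounds the remaining conditional bias by
$$\frac{4w^2}\kappa\int_{-1}^1|p(u)-u_+|\,du\le\frac{Cw^2}{r^2}.$$

For any $\hat F$, the sets $D_+$ and $\{F>\alpha\}$ differ only where $|F-\alpha|\le w+Z$. Hence
$$\Big|\int_{D_+}(F-\alpha)\,dy-I(F)\Big|\le(w+Z)^2/\kappa.\tag{12}$$
By (11) and (12), the event $Z>w$ contributes at most $C(B+w^2)e^{-2H}\le Cw^2/r^2$ to the bias. The same two bounds give
$$E(\hat I-I(F))^2\le C\Big(\frac1{rb}+w^4+B^2\Big).$$
Since $w^2\le Cr/k$, both assertions follow. □

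**Theorem 4** (Minimax rate under a positive density). *Let $0<\kappa\le\gamma/25$. If $\mathcal F$ is a linear space of dimension at most $m$, then*
$$R(\mathcal F,\mathcal P(\kappa))\le C\left(\sqrt{\frac m{\nu k}}+\frac1{k\,\ell(k,\nu/m)}\right).$$
*The reverse inequality, with $c$ in place of $C$, holds whenever $\mathcal F\supset\mathcal G_m$.*

**Proof.** Compute $T$ at each design point and project the resulting vector onto $\mathcal F$. By Proposition 3, the mean squared error is at most
$$\frac C{(kr)^2}+\frac m\nu\Big(\frac Ck+\frac{e^{Cr}}{k^2}\Big).$$
The choice $r=\max\{1,\lfloor c\,\ell(k,\nu/m)\rfloor\}$, with $c$ small, gives the upper bound.

For the second term of the lower bound, repeat the proof of Theorem 2(b) with $\omega=\sqrt{r/k}$. The distributions now lie in $\mathcal P(\kappa)$, and $\Delta\ge c/(kr)$.

For the first term, use the same argument with the two densities $1$ and $1+\epsilon(2y-1)$, where $\epsilon=\frac12\sqrt{m/(\nu k)}$. By (10), their superquantiles differ by at least $c\epsilon$. The Kullback–Leibler divergence between the two laws of a group's data is at most $(2\nu k/m)\epsilon^2/3=1/6$. Pinsker's inequality makes their total variation distance less than $1/2$. □

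Consider linear models of fixed dimension with an intercept. For $\kappa\le\gamma/25$, Theorem 4 shows that the least-squares order $(\nu k)^{-1/2}$ is attainable uniformly on $\mathcal P(\kappa)$ if and only if $\nu=O(k\,\ell(k,\nu)^2)$. This condition is equivalent to $\nu=O(k\log^2(ek))$.

## 5. Examples

Both examples concern the simplest model, in which all design points share one superquantile.

### 5.1. Example 1: Scattering and replicating

Rockafellar et al. (2014, Section 3.2) suggest that samples might be scattered near a point of interest instead of being taken at that point. We evaluate this idea for an arbitrary fixed allocation.

**Corollary 1.** *Suppose that the design points carry $k_1\ge\dots\ge k_\nu\ge1$ independent observations, with these counts fixed in advance. Suppose also that their distributions lie in $\mathcal P_2$ and share a superquantile. The minimax root-mean-square error for that superquantile lies between constant multiples of*
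$$\rho^*:=\min_{1\le i\le\nu}\rho(k_i,i).$$

**Proof.** For the upper bound, keep $k_i$ observations at each of the first $i$ points and apply Theorem 1 with the constant model.

For the lower bound, apply Lemma 3 at point $i$ with $r_i=\min\{k_i,\lceil\log(ei)\rceil\}$ and $\omega=1$. The largest admissible $a$ gives a gap of at least $c\rho(k_i,i)$. Decrease $a$ at each point until all gaps equal $c\rho^*$. The two joint laws are then within $\sum_i(ei)^{-2}<1/2$ in total variation, and the two-point argument of Theorem 2 applies. □

Spreading $n=\nu k$ observations evenly thus gives an error of order $\sqrt{\nu/n}\,\ell(k,\nu)^{-3/2}$, whereas a common expectation is estimated at order $n^{-1/2}$. Wide scattering needs more justification than closeness of the superquantiles. This is consistent with the favorable experiment of Rockafellar et al. (2014), in which the entire distribution varies smoothly with $x$.

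### 5.2. Example 2: Least squares on pointwise estimates

In the constant model, least squares applied to pointwise estimates returns their average. No bias correction brings it to the minimax rate.

**Proposition 4.** *Let $T$ be any statistic of $k$ observations, possibly depending on $\nu$, and let $\bar T$ be its average over the $\nu$ design points. The supremum of $\|\bar T-\bar q_\alpha\|_2$, over Bernoulli distributions common to all points, is at least $c\,(k\,\ell(k,\nu))^{-1/2}$.*

**Proof.** Let $1\le r\le k$ and $a=(\gamma/100)\sqrt{r/k}$. For $|u|\le1$, let $\operatorname{Prob}(Y=1)=\beta+au$. By (10), $\bar q_\alpha=1-a(-u)_+/\beta$.

The uniform distance of $|u|$ from the polynomials of degree $r$ on $[-1,1]$ is at least $c/r$ (Bernstein, 1914). By duality, there are two priors on $u$ with equal moments up to order $r$ whose average superquantiles differ by at least $ca/r$. Lemma 2 applies with $p=1$.

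Let $\epsilon$ be the supremum in the statement, and suppose that $\epsilon\le a$. Then $T$ has bias at most $\epsilon$, and $E(T-1)^2\le C\nu a^2$. By the Cauchy–Schwarz inequality, its means under the two $k$-sample laws differ by at most $Ca\sqrt\nu\,e^{-r}$. Hence
$$ca/r\le2\epsilon+Ca\sqrt\nu\,e^{-r},$$
where the last term is absent if $r=k$.

Take $r=\min\{k,\lceil C'\log(e\nu)\rceil\}$ with $C'$ large. This gives $\epsilon\ge ca/r$, a bound that also holds when $\epsilon>a$. The claim follows. □

## 6. Conclusions

We have determined, up to constants, the worst-case accuracy of superquantile tracking from independent, equally replicated data under a second-moment bound. With $k$ replications, pooling across design points reduces the error from $k^{-1/2}$ to $k^{-2}$, but reaching that limit takes exponentially many points. The same limit governs order-sensitive elicitation and persists for densities bounded above and below. Over distributions with bounded second moment, a score with the correct sign improves on every average of pointwise estimates by a factor of order $\ell(k,\nu)$.

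The lower bounds concern replication counts fixed in advance and distributions that may vary freely between design points. They do not rule out faster rates under a quantile model or under smoothness in $x$. The criterion in Theorem 1 need not be convex, and its constants are large. Whether its rate can be attained by a convex program remains open.
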